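# UNBIASED FOURIER COEFFICIENT ESTIMATORS FROM CHOSEN RANDOM POINTS, WITH ASYMPTOTICALLY SHARP MEAN-SQUARE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f\in L^2$ is observed at $n$ random points, whose joint law may be chosen, with independent centred errors of average variance $\sigma^2\ge0$. For every orthonormal system and every $n\ge N$ we prove the existence of an unbiased linear estimator of the first $N$ Fourier coefficients with mean-square error at most $N(p_N+\sigma^2)/(n-N+1)$, where $p_N$ is the squared error of the $N$th partial sum. Moreover, every finite weighted sum $\sum h_kc_ke_k$ with $d=\sum h_k^2<n-1$ can be estimated without bias, and the prediction error then grows by a factor of at most $(1-d/(n-1))^{-1}$. For exact observations and the least favourable system this factor is asymptotically optimal, even among adaptive nonlinear procedures, provided $0\le h_k\le1$, $\sum h_k\le n$ and $d/n$ stays away from 1. In the same worst-case sense, the minimax risk on the ellipsoid $\sum k^{2\alpha}c_k^2\le1$ is asymptotic to $(2\alpha+1)(\alpha/(\alpha+1))^{2\alpha}n^{-2\alpha}$. The designs are obtained by a separation argument and are not explicit.

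*2020 Mathematics Subject Classification:* 62G08, 62K05, 65C05, 41A46.

*Key words and phrases:* Fourier coefficients, unbiasedness, mean-square error, random design, minimax constant.

## 1. Introduction

Consider observations $y_i=f(x_i)+\eta_i$, $i=1,\dots,n$, of a real function $f\in L^2(\mu)$, where $\mu$ is a Borel probability measure on $[a,b]$. Given the design, the errors are independent, with zero means and variances $v(x_i)$, and $\sigma^2=\int v\,d\mu<\infty$. Exact observations are allowed. For a real orthonormal system $(e_k)$, not necessarily bounded, put

$$c_k=\int fe_k\,d\mu,\qquad c^N=(c_1,\dots,c_N)^T,\qquad e^N=(e_1,\dots,e_N)^T,\qquad p_N=\|f\|^2-\|c^N\|^2 .$$

A Borel isomorphism carries our upper bounds to any standard Borel space, in particular to Euclidean spaces and finite sets.

Popiński [15] compared two unbiased estimators of $c^N$ based on independent uniform points. For the trigonometric system and odd $N$, the average $n^{-1}\sum y_ie^N(x_i)$ has mean-square error

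$$\frac Nn(p_N+\sigma^2)+\frac{N-1}{n}\|c^N\|^2. \tag{1.1}$$

He showed that a stochastic approximation recursion removes the second term asymptotically, for fixed $N$. His bound on the remainder contains the factor $\exp(\pi^2N^3/6)$. This comparison raises a finite-sample question. How small can the error of an unbiased estimator be, if it is to depend only on the noise and on the part of $f$ which the Fourier sum leaves unexplained?

Independent identically distributed points cannot give such a bound for all systems. If $e_1,\dots,e_N$ are normalized indicators of $N\ge2$ disjoint intervals, some interval is missed with positive probability. We therefore allow the joint law of the points to be chosen. By an *$n$-point linear estimator* we mean $\sum_{i=1}^n w_iy_i$, where the points $x_i$ and the vectors $w_i$ together form a random design whose law depends neither on $f$ nor on the errors.

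We treat partial sums and weighted sums together. For $h=(h_1,\dots,h_N)\in\mathbb R^N$ write

$$d(h)=\sum_{k=1}^Nh_k^2,\qquad R_h(f)=\Big\|f-\sum_{k=1}^Nh_kc_ke_k\Big\|^2=\sum_{k=1}^N(1-h_k)^2c_k^2+p_N .$$

The Frobenius norm of a matrix is denoted by $\|\cdot\|_F$.

**Theorem 1.1.** *Let $e_1,\dots,e_N$ be any orthonormal system.*

(a) *Let $B$ be a matrix with $N$ columns and let $d(h)<n-1$; here $N$ may exceed $n$. There is an $n$-point linear estimator $\hat\theta$ such that, for all $f\in L^2(\mu)$ and all errors as above,*

$$E\hat\theta=Bc^N,\qquad E\|\hat\theta-Bc^N\|^2\le\frac{\|B\|_F^2}{n-1-d(h)}\,\big(R_h(f)+\sigma^2\big). \tag{1.2}$$

(b) *For every $n\ge N$ there is an $n$-point linear estimator $\hat c$ such that, for all such $f$ and errors,*

$$E\hat c=c^N,\qquad E\|\hat c-c^N\|^2\le\frac{N}{n-N+1}\,(p_N+\sigma^2). \tag{1.3}$$

Taking $B=\operatorname{diag}(h)$ and $\hat f=\sum\hat\theta_ke_k$ in (1.2), we obtain an unbiased estimator of $\sum h_kc_ke_k$ with

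$$\sigma^2+E\|f-\hat f\|^2\le\frac{\sigma^2+R_h(f)}{1-d(h)/(n-1)} . \tag{1.4}$$

The numerator is the prediction error of the weighted sum with *known* coefficients. The next theorem shows that the denominator is, asymptotically, the exact worst-case price of having only function values.

For the lower bounds let $\mu$ be uniform and $\sigma=0$. A *procedure* may use auxiliary randomness, choose each of its $n$ points after seeing the earlier values, and return any measurable estimate $\hat f$. For a given system, take the infimum of the constants $C$ for which some procedure satisfies $E\|f-\hat f\|^2\le CR_h(f)$ for all $f$. Let $C_n(h)$ be the supremum of this number over all complete orthonormal systems.

**Theorem 1.2.** *Fix $\varepsilon>0$. As $n\to\infty$,*

$$C_n(h)=\frac{1+o(1)}{1-d(h)/n},$$

*uniformly over all $N$ and all $h\in[0,1]^N$ with $\sum h_k\le n$ and $d(h)\le(1-\varepsilon)n$.*

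In particular, take $h=(1,\dots,1)$ and let $N/n$ tend to a limit in $(0,1)$. Then the constant in (1.3) cannot be reduced by a fixed factor for all systems, even by giving up unbiasedness and linearity.

**Theorem 1.3.** *Let $\alpha>0$. For $n$ exact observations,*

$$\lim_{n\to\infty}n^{2\alpha}\,\sup_{(e_k)}\ \inf_{\hat f}\ \sup_{\sum k^{2\alpha}c_k^2\le1}E\|f-\hat f\|^2=(2\alpha+1)\Big(\frac{\alpha}{\alpha+1}\Big)^{2\alpha},$$

*where the first supremum is over complete orthonormal systems and the infimum is over all procedures.*

The case $n=N$ of (1.3) goes back to Ermakov and Zolotukhin [8]. Dereziński, Warmuth and Hsu [6] obtained an unbiased estimator with error $\varepsilon(p_N+\sigma^2)$ from $O(N\ln N+N/\varepsilon)$ points, and asked whether $O(N/\varepsilon)$ suffice. Polynomial and trigonometric systems are treated in [2]. By (1.3), $N-1+\lceil N/\varepsilon\rceil$ points suffice.

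Without unbiasedness, Chen and Price [3] reached the order $N/\varepsilon$ with a guarantee in probability. Dolbeault and Cohen [7] and Chkifa and Dolbeault [4] bounded the expected error by a constant multiple of $p_N$, using $O(N)$ exact values. One Monte Carlo correction of their estimators would already give unbiasedness with $O(N/\varepsilon)$ exact values, so the substance of (1.3) is its constant and its validity down to $n=N$. The order $n^{-2\alpha}$ in Theorem 1.3 is due to Krieg [11], following Wasilkowski and Woźniakowski [17]. The constant is, to our knowledge, new. It is a noiseless counterpart of Pinsker's constant [14] and is attained by his weights. A factor of the form in (1.4) is familiar from the asymptotics of ridge regression with independent features [10], whereas (1.4) is a finite-sample bound for every system.

The proofs use volume sampling, which is known to perform well on average when the covariance of $f$ is given [1], [9]. We correct its bias and then treat the covariance as the strategy of an opponent. This is an instance of the minimax principle for Monte Carlo methods [12].

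## 2. Unbiasedness and mean-square errors of the estimators

We begin with a finite set of $m$ points. Let $K$ be a positive definite $m\times m$ matrix with eigenvalues $\kappa_j$ and orthonormal eigenvectors $u_j$. Let $s_r$ be the $r$th elementary symmetric function of the eigenvalues, and let $s_r^{(j)}$ be the same function with $\kappa_j$ omitted. For $1\le r\le m$ put

$$t_r=s_r/s_{r-1},\qquad t_{r,j}=s_r^{(j)}/s_{r-1}^{(j)} .$$

**Lemma 2.1.** *For $1\le r\le m$,*

$$\sum_j\frac{\kappa_j}{\kappa_j+t_{r,j}}=r. \tag{2.1}$$

*For $2\le r\le m$,*

$$t_{r,j}\le t_r\le t_{r-1,j},\qquad r-1\le\sum_j\frac{\kappa_j}{\kappa_j+t_r}\le r. \tag{2.2}$$

**Proof.** Since $s_r=s_r^{(j)}+\kappa_js_{r-1}^{(j)}$, the $j$th term in (2.1) equals $\kappa_js_{r-1}^{(j)}/s_r$. Each monomial of $s_r$ occurs in exactly $r$ of the numerators, which proves (2.1).

The same decomposition, applied to $s_r$ and $s_{r-1}$, shows that $t_r$ is a weighted mean of $t_{r,j}$ and $t_{r-1,j}$. Newton's inequalities give $t_{r,j}\le t_{r-1,j}$, and the first part of (2.2) follows. Inserting it in (2.1), for $r$ and for $r-1$, gives the second. ∎

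The second part of (2.2) is a form of Darroch's rule [5].

For $S\subset\{1,\dots,m\}$ let $K_S$ be the principal submatrix of $K$ on $S$. Let $T_S$ be the $m\times m$ matrix equal to $K_S^{-1}$ on $S\times S$ and to zero elsewhere. Identity (2.3) below is known [16]; we include its short proof.

**Lemma 2.2.** *Let $1\le n<m$, and let $S$ be a random $n$-element set with $P(S)=\det K_S/s_n$. Then*

$$G:=ET_S=\sum_j\frac{u_ju_j^T}{\kappa_j+t_{n,j}} . \tag{2.3}$$

*The matrix $J_S=G^{-1}T_S$ has at most $n$ nonzero columns, and*

$$EJ_S=I,\qquad E(J_S-I)K(J_S-I)^T=\sum_jt_{n,j}\,u_ju_j^T . \tag{2.4}$$

**Proof.** The sum of the principal minors of order $n$ is invariant under orthogonal conjugation. Differentiate it at $K$ in a symmetric direction $D$, once in the standard basis and once in the eigenbasis. This gives

$$\sum_{|S|=n}\det K_S\,\operatorname{tr}(T_SD)=\sum_js_{n-1}^{(j)}\,u_j^TDu_j .$$

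As $s_{n-1}^{(j)}/s_n=1/(\kappa_j+t_{n,j})$, we obtain (2.3). Clearly $EJ_S=I$. Since $T_SKT_S=T_S$, the second expectation in (2.4) equals $G^{-1}GG^{-1}-K=G^{-1}-K$. ∎

We treat the two parts of Theorem 1.1 together. In case (a) put $\rho=\|B\|_F^2/(n-1-d(h))$. In case (b) put $B=I$, $h=(1,\dots,1)$ and $\rho=N/(n-N+1)$.

**Lemma 2.3.** *Let $m>n$ and $\delta>0$. Let $X$ be an $m\times N$ matrix with orthonormal columns, and put $H=X\operatorname{diag}(h)X^T$. There is a random matrix $A$, taking finitely many values, each with at most $n$ nonzero columns, such that*

$$EA=BX^T,\qquad E\|Ay-BX^Ty\|^2\le\rho\|y-Hy\|^2+\delta\|y\|^2\quad\text{for all }y\in\mathbb R^m. \tag{2.5}$$

**Proof.** Consider all finitely valued random matrices $A$ with at most $n$ nonzero columns and mean $BX^T$. Let $\mathcal Z$ be the set of the corresponding matrices $E(A-BX^T)^T(A-BX^T)$. It is nonempty by Lemma 2.2, and convex because laws can be mixed.

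Suppose the assertion fails. Then $\mathcal Z$ is disjoint from the open convex set of symmetric matrices $Z\prec\rho(I-H)^2+\delta I$. A separating linear form is $Z\mapsto\operatorname{tr}(K_0Z)$ with $K_0\ne0$ symmetric. The open set is stable under subtraction of positive semidefinite matrices, so $K_0\succeq0$, and

$$\operatorname{tr}(K_0Z)\ge\rho\operatorname{tr}\big(K_0(I-H)^2\big)+\delta\operatorname{tr}K_0\qquad\text{for all }Z\in\mathcal Z. \tag{2.6}$$

For any positive definite $K\succeq K_0$, take $A=BX^TJ_S$ with $J_S$ from Lemma 2.2. By (2.4) the corresponding $Z\in\mathcal Z$ satisfies

$$\operatorname{tr}(K_0Z)\le\operatorname{tr}(KZ)=\sum_jt_{n,j}\|BX^Tu_j\|^2 . \tag{2.7}$$

We now choose $K$ so as to contradict (2.6).

*Case* (a). Take $K=K_0+\epsilon I$ and write $t=t_n$. The Cauchy–Schwarz inequality, applied to $1\le\|u_j-Hu_j\|+\|Hu_j\|$, gives

$$\frac{\kappa_jt}{\kappa_j+t}\le\kappa_j\|u_j-Hu_j\|^2+t\|Hu_j\|^2 .$$

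Summing over $j$ and using (2.2), we get

$$(n-1)t\le\operatorname{tr}\big(K(I-H)^2\big)+t\,d(h).$$

Since $t_{n,j}\le t$, the right side of (2.7) is at most $t\|B\|_F^2\le\rho\operatorname{tr}(K(I-H)^2)$. For small $\epsilon$ this contradicts (2.6).

*Case* (b). Now $H$ and $Q=I-H$ are orthogonal projections. Take

$$K=(1+\epsilon)QK_0Q+\epsilon Q+\lambda H .$$

We have $K\succeq K_0$ for large $\lambda$, because $K_0\preceq(1+\epsilon)QK_0Q+(1+1/\epsilon)HK_0H$. Choose the eigenvectors in the ranges of $H$ and $Q$. Only the $N$ eigenvectors in the range of $H$ contribute to (2.7).

Let $s'_r$ be the elementary symmetric functions of the other $m-N$ eigenvalues. For each contributing $j$, comparison of the leading powers of $\lambda$ gives

$$\lim_{\lambda\to\infty}t_{n,j}=\frac{s'_{n-N+1}}{s'_{n-N}}\le\frac{s'_1}{n-N+1},$$

where we used $(r+1)s'_{r+1}\le s'_1s'_r$. Thus the limit of the right side of (2.7) is at most

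$$\rho s_1'\le\rho\big((1+\epsilon)\operatorname{tr}(K_0Q)+\epsilon m\big).$$

For small $\epsilon$ and large $\lambda$ this again contradicts (2.6). ∎

**Proof of Theorem 1.1.** We first move to a compact space on which the system is continuous. Let

$$\Omega=[a,b]\times\{\omega\in\mathbb R^N:\|\omega\|^2=N\}.$$

Where $e^N(x)\neq0$, put $q(x)=\sqrt N/\|e^N(x)\|$. Let $\nu$ be the image of the probability measure $N^{-1}\|e^N\|^2d\mu$ under the map $x\mapsto(x,q(x)e^N(x))$. Then $\int\omega\omega^Td\nu=I$. For $\varphi\in L^2(\nu)$ put

$$c(\varphi)=\int\varphi\,\omega\,d\nu,\qquad R(\varphi)=\int\varphi^2d\nu-\|c(\varphi)\|^2+\sum_k(1-h_k)^2c_k(\varphi)^2 .$$

Choose points $\zeta_1,\zeta_2,\ldots\in\Omega$ whose empirical measures converge weakly to $\nu$, and let $\omega_l$ be their second coordinates. Then $\Gamma_m=m^{-1}\sum_{l\le m}\omega_l\omega_l^T\to I$. For large $m$, apply Lemma 2.3 with $\delta=1/m$ to the matrix $X$ with rows $m^{-1/2}\omega_l^T\Gamma_m^{-1/2}$.

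Let $a_1,\dots,a_n$ be the nonzero columns of $m^{-1/2}A$, padded with zero columns if necessary. Let $z_1,\dots,z_n$ be the corresponding points $\zeta_l$. For continuous $\varphi$ and $y_l=m^{-1/2}\varphi(\zeta_l)$ we have

$$Ay=\sum_ia_i\varphi(z_i),\qquad X^Ty\to c(\varphi),\qquad\|y-Hy\|^2\to R(\varphi). \tag{2.8}$$

Next multiply the coordinates $y_l$ by independent random signs. The average of $\|Ay\|^2$ over the signs is $\sum_i\|a_i\|^2\varphi(z_i)^2$. The average of $\|X^Ty\|^2$ is at most $N\max\varphi^2/m$, so $BX^Ty$ and $Hy$ tend to zero in mean square. Hence (2.5) gives

$$\limsup_{m\to\infty}E\sum_i\|a_i\|^2\varphi(z_i)^2\le\rho\int\varphi^2d\nu . \tag{2.9}$$

Taking $\varphi=1$, we see that the $a_i$ have bounded second moments. The laws of $(z_i,a_i)_{i\le n}$ are therefore tight. Pass to a weak limit along a subsequence, keeping the same notation. Means converge by uniform integrability, and second moments are lower semicontinuous. By (2.5), (2.8) and (2.9), the limit satisfies

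$$E\sum_ia_i\varphi(z_i)=Bc(\varphi),\qquad E\Big\|\sum_ia_i\varphi(z_i)-Bc(\varphi)\Big\|^2\le\rho R(\varphi), \tag{2.10}$$

$$E\sum_i\|a_i\|^2\varphi(z_i)^2\le\rho\int\varphi^2d\nu \tag{2.11}$$

for all continuous $\varphi$.

Inequality (2.11) says that the measure $E\sum_i\|a_i\|^2\delta_{z_i}$ is dominated by $\rho\nu$. It therefore holds for all Borel $\varphi$. It also gives $E\|\sum_ia_i\varphi(z_i)\|^2\le n\rho\int\varphi^2d\nu$, so (2.10) extends by density to $L^2(\nu)$.

Let $x_i$ be the first coordinate of $z_i$. By the domination, almost surely $e^N(x_i)\neq0$ whenever $a_i\ne0$. Put $w_i=q(x_i)a_i$ in that case and $w_i=0$ otherwise. The function $\varphi(x,\omega)=q(x)f(x)$ satisfies $c(\varphi)=c^N$ and $R(\varphi)\le R_h(f)$. By (2.10), $\sum w_if(x_i)$ is unbiased for $Bc^N$, with mean-square error at most $\rho R_h(f)$.

Finally, $\sum w_i\eta_i$ is centred given the design. By (2.11) with $\varphi=q\sqrt v$,

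$$E\Big\|\sum_iw_i\eta_i\Big\|^2=E\sum_i\|w_i\|^2v(x_i)\le\rho\sigma^2 .$$

Adding the two contributions proves (1.2) and (1.3). ∎

## 3. Sharpness of the bounds

In this section $\mu$ is uniform and the observations are exact. We construct systems for which all choices of $n$ points are almost equally informative. The average computed in Lemma 2.2 then becomes a lower bound.

We use concentration on the rotation group [13, Chapter 5]. There is an absolute constant $c>0$ such that, if $U$ is Haar distributed on $SO(m)$, $m\ge3$, and $F$ is $L$-Lipschitz in the Frobenius norm, then

$$P(|F(U)-EF(U)|>t)\le2\exp(-cmt^2/L^2). \tag{3.1}$$

**Lemma 3.1.** *Let $\kappa_1,\dots,\kappa_m\in[1/\Lambda,\Lambda]$ satisfy $\sum_j\kappa_j/(1+\kappa_j)\ge n+1$. There are orthonormal step functions $e_1,\dots,e_m$ with the following property. If $f=\sum c_je_j$ with independent $c_j\sim\mathcal N(0,\kappa_j)$, then every procedure using $n$ values satisfies*

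$$E\|f-\hat f\|^2\ge n-C_0\Lambda^3\sqrt m ,$$

*where $C_0$ is an absolute constant.*

**Proof.** The assumption implies $m\ge n+2$. Divide $[a,b]$ into $m$ equal cells. For $U\in SO(m)$, let $e_j$ equal $\sqrt m\,U_{ij}$ on the $i$th cell. The vector of values of $f$, divided by $\sqrt m$, is Gaussian with covariance $K=U\operatorname{diag}(\kappa)U^T$.

We may assume that the procedure visits a set $S$ of exactly $n$ cells. Given the observed history and the auxiliary randomness, the law of this vector is the usual Gaussian conditional law, also when $S$ is chosen adaptively. Its covariance has trace

$$F_S(U)=\operatorname{tr}(K-KT_SK)=\operatorname{tr}\big[\big((K^{-1})_{S^c}\big)^{-1}\big],$$

by the Schur complement formula. Thus the risk is at least $\min_SF_S(U)$.

For every $U$, the average of $F_S(U)$ with the weights $\det K_S/s_n$ is, by (2.3),

$$\operatorname{tr}(K-KGK)=\sum_j\frac{\kappa_j\,t_{n,j}}{\kappa_j+t_{n,j}}\ge n\,t_{n+1}\ge n. \tag{3.2}$$

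The first inequality follows from (2.1) and (2.2). The second holds because

$$\sum_j\frac{\kappa_j}{\kappa_j+t_{n+1}}\le n+1\le\sum_j\frac{\kappa_j}{\kappa_j+1}.$$

For matrices $D,D'\succeq\Lambda^{-1}I$ of order at most $m$ we have

$$|\operatorname{tr}D^{-1}-\operatorname{tr}D'^{-1}|\le\Lambda^2\sqrt m\,\|D-D'\|_F .$$

The map $U\mapsto K^{-1}$ is $2\Lambda$-Lipschitz, so $F_S$ is $2\Lambda^3\sqrt m$-Lipschitz. Its Haar mean does not depend on $S$, by invariance under signed permutations of determinant one.

There are at most $2^m$ sets $S$. By (3.1), for a sufficiently large $C_0$ some $U$ has every $F_S(U)$ within $\frac12C_0\Lambda^3\sqrt m$ of the common mean. At least one of these values is at least $n$, by (3.2). All of them are therefore at least $n-C_0\Lambda^3\sqrt m$. ∎

The step functions may be given any $m$ indices. Adding Haar functions within the cells then yields a complete orthonormal system of bounded functions.

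**Proof of Theorem 1.2.** The upper bound is (1.4).

For the lower bound fix $0<\delta<1/2$. Let $\mathcal J=\{k\le N:h_k\ge\delta\}$, and put $g_k=\min(h_k,1-\delta)$ for $k\in\mathcal J$. Adjoin $l$ indices greater than $N$, with $g_k=\delta$, where $l$ is the least number for which the sum of all the $g_k$ is at least $n+1$. This sum is at most $n+2$, so we have used $m\le(n+2)/\delta$ indices. Apply Lemma 3.1 to these indices, with $\kappa_k=g_k/(1-g_k)$ and $\Lambda=1/\delta$.

For $k\in\mathcal J$ we have $(1-h_k)^2\kappa_k\le h_k-h_k^2$ and $g_k\ge(1-\delta)h_k$. Moreover $\sum_{k\notin\mathcal J}h_k^2\le\delta n$. Hence

$$ER_h(f)\le\sum_{k\in\mathcal J}(h_k-h_k^2)+\frac{n+2-\sum_{k\in\mathcal J}g_k}{1-\delta}\le\frac{n+2}{1-\delta}-d(h)+\delta n .$$

Averaging the inequality that defines $C_n(h)$ over the Gaussian law of $f$, we obtain

$$C_n(h)\ge\frac{n-C_0\delta^{-7/2}\sqrt{n+2}}{(n+2)/(1-\delta)-d(h)+\delta n}.$$

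Since $n-d(h)\ge\varepsilon n$, it remains to let $n\to\infty$ and then $\delta\to0$. ∎

**Proof of Theorem 1.3.** For the upper bound take $N=\lceil n(\alpha+1)/\alpha\rceil$ and $h_k=1-(k/N)^\alpha$. On the ellipsoid $R_h(f)\le N^{-2\alpha}$, and

$$\frac{d(h)}n\to\frac{\alpha+1}{\alpha}\int_0^1(1-t^\alpha)^2dt=\frac{2\alpha}{2\alpha+1}.$$

Now (1.4) gives the stated constant for every system.

For the lower bound fix $0<\delta<1/2$. Let $g(t)$ be $1-t^\alpha$ truncated to the interval $[\delta,1-\delta]$, and fix $\beta>1/\int_0^1g$. Put

$$m=\lceil\beta n\rceil,\qquad\kappa_k=\frac{g(k/m)}{1-g(k/m)},\qquad I_\delta=\int_0^1\frac{t^{2\alpha}g(t)}{1-g(t)}\,dt .$$

Lemma 3.1 applies for large $n$. Multiply all the variances by

$$\tau=\frac{1-\delta}{\sum_{k\le m}k^{2\alpha}\kappa_k}\sim\frac{1-\delta}{m^{2\alpha+1}I_\delta}.$$

By scaling, every procedure has average risk at least $(1-o(1))\tau n$.

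Let $\mathcal F$ be the set of functions in the span of $e_1,\dots,e_m$ with $\sum k^{2\alpha}c_k^2\le1$ and $\|f\|^2\le2\tau m/\delta$. The first sum has mean $1-\delta$ and variance $O(1/n)$. The variable $\|f\|^2$ has mean at most $\tau m/\delta$ and variance $O(\tau^2n)$. Chebyshev's inequality gives $P(f\notin\mathcal F)=O(1/n)$.

Projecting $\hat f$ onto the closed convex set $\mathcal F$ does not increase the error for $f\in\mathcal F$. After this projection $E\|f-\hat f\|^4=O(\tau^2n^2)$, so the event $f\notin\mathcal F$ contributes $o(\tau n)$ to the average risk. The maximal risk on $\mathcal F$, and hence on the ellipsoid, is thus at least

$$(1-o(1))\,\tau n=(1-o(1))\,\frac{1-\delta}{\beta^{2\alpha+1}I_\delta}\,n^{-2\alpha}.$$

As $\delta\to0$, bounded convergence gives

$$\int_0^1g\to\frac{\alpha}{\alpha+1},\qquad I_\delta\to\int_0^1t^\alpha(1-t^\alpha)\,dt=\frac{\alpha}{(\alpha+1)(2\alpha+1)} .$$

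We may therefore let $\beta\to(\alpha+1)/\alpha$, which yields the required constant. ∎

## 4. Conclusions

The estimator in (1.3) defines a projection estimator $\hat f_N=\sum_{k\le N}\hat c_ke_k$ with

$$E\|f-\hat f_N\|^2\le p_N+\frac{N(p_N+\sigma^2)}{n-N+1}.$$

For every complete orthonormal system it is consistent in the integrated mean-square sense when $N\to\infty$ and $N/n\to0$. With $2N-1$ exact values its expected squared error is at most $2p_N$, twice that of the best approximation from the span of $e_1,\dots,e_N$. For $\alpha=1$, the weighted estimator from Theorem 1.3 has maximal risk at most $(3/4+o(1))n^{-2}$. This is smaller than the worst-case error $(n+1)^{-2}$ of the exact $n$th partial sum.

The designs of Theorem 1.1 depend on $n$. If observations are to be added one at a time, the estimator can be continued by a recursion of the type used in [15]. Start from $\hat c_{2N-1}$ as in (1.3). Draw the later points independently with density $\|e^N\|^2/N$ with respect to $\mu$; for the trigonometric system with odd $N$ they are uniform. Put $b_{2N-1}=1$ and

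$$\gamma_n=\frac{b_n}{N(1+b_n)},\qquad b_{n+1}=(1-\gamma_n)b_n,$$

$$\hat c_{n+1}=\hat c_n+\gamma_nN\,\frac{y_{n+1}-\langle\hat c_n,e^N(x_{n+1})\rangle}{\|e^N(x_{n+1})\|^2}\,e^N(x_{n+1}).$$

For $\Delta_n=\hat c_n-c^N$, orthonormality gives $E\Delta_{n+1}=(1-\gamma_n)E\Delta_n=0$ and

$$E\|\Delta_{n+1}\|^2\le(1-2\gamma_n+N\gamma_n^2)\,E\|\Delta_n\|^2+N\gamma_n^2(p_N+\sigma^2).$$

By induction $E\|\Delta_n\|^2\le b_n(p_N+\sigma^2)$. The function $\psi(b)=1/b-\ln b$ is convex and $\psi'(b_n)(b_{n+1}-b_n)=1/N$. Hence $\psi(b_n)\ge\ell$, where $\ell=(n-N+1)/N\ge1$, and so $1/b_n\ge\ell-\ln\ell$. For all $n\ge2N-1$ the recursive estimator is thus unbiased and satisfies

$$E\|\hat c_n-c^N\|^2\le\frac{N(p_N+\sigma^2)}{n-N+1-N\ln\big((n-N+1)/N\big)} .$$

This bound contains neither $\|c^N\|$ nor an exponential factor in $N$.

Three limitations should be noted. The proof of Theorem 1.1 establishes existence, and we do not claim an efficient algorithm for computing the design. The least favourable systems in Theorems 1.2 and 1.3 depend on $n$, and a particular system may admit smaller constants. Finally, we do not know whether one nested sequence of points can attain (1.3) for all $n$ simultaneously.

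## References

[1] A. Belhadji, R. Bardenet and P. Chainais, *Kernel interpolation with continuous volume sampling*, Proc. ICML, 2020.

[2] C. Camaño, R. A. Meyer and K. Shu, *Debiasing polynomial and Fourier regression*, arXiv:2508.05920.

[3] X. Chen and E. Price, *Active regression via linear-sample sparsification*, Proc. COLT, 2019; arXiv:1711.10051.

[4] A. Chkifa and M. Dolbeault, *Randomized least-squares with minimal oversampling and interpolation in general spaces*, SIAM J. Numer. Anal. 62 (2024).

[5] J. N. Darroch, *On the distribution of the number of successes in independent trials*, Ann. Math. Statist. 35 (1964), 1317–1321.

[6] M. Dereziński, M. K. Warmuth and D. Hsu, *Unbiased estimators for random design regression*, J. Mach. Learn. Res. 23 (2022); arXiv:1907.03411.

[7] M. Dolbeault and A. Cohen, *Optimal pointwise sampling for $L^2$ approximation*, J. Complexity 68 (2022), 101602.

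[8] S. M. Ermakov and V. G. Zolotukhin, *Polynomial approximations and the Monte-Carlo method*, Theory Probab. Appl. 5 (1960), 428–431.

[9] V. Guruswami and A. K. Sinop, *Optimal column-based low-rank matrix reconstruction*, Proc. SODA, 2012.

[10] T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani, *Surprises in high-dimensional ridgeless least squares interpolation*, Ann. Statist. 50 (2022), 949–986.

[11] D. Krieg, *Optimal Monte Carlo methods for $L^2$-approximation*, Constr. Approx. 49 (2019), 385–403.

[12] P. Mathé, *A minimax principle for the optimal error of Monte Carlo methods*, Constr. Approx. 9 (1993), 23–39.

[13] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press, 2019.

[14] M. S. Pinsker, *Optimal filtering of square-integrable signals in Gaussian noise*, Problems Inform. Transmission 16 (1980), 120–133.

[15] W. Popiński, *On Fourier coefficient estimators consistent in the mean-square sense*, Appl. Math. (Warsaw) 22 (1994).

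[16] A. Rodomanov and D. Kropotov, *A randomized coordinate descent method with volume sampling*, SIAM J. Optim. 30 (2020), 1878–1904.

[17] G. W. Wasilkowski and H. Woźniakowski, *The power of standard information for multivariate approximation in the randomized setting*, Math. Comp. 76 (2007), 965–988.
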